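# On the Bias of Nonparametric Residual Variance Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Liitiäinen, Corona and Lendasse on the bias of their nearest neighbor estimator of residual variance. When the empirical cost of any model is subtracted from the estimator, all squares of outputs cancel, so each output may be replaced by its conditional mean. The theorem follows without introducing residuals or first solving the regression problem. The argument covers metric spaces, heteroscedastic noise and non-identically distributed observations. The rates of convergence are recovered with their original constants, and an example shows that their order is optimal for this estimator.

**Keywords** Residual variance estimation · Nearest neighbor · Bias · Packing number

## 1 Introduction

The residual variance of a regression problem is the mean squared error that remains when the best possible model is used. Estimating it directly from data tells us what accuracy is attainable before any model is fitted.

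In statistics, the classical approach is to average squared differences of neighboring outputs [14]. For noise of constant variance under random design, recent results on the attainable rates can be found in [1,5]. Nearest neighbor estimators that allow heteroscedastic noise are analyzed for independent identically distributed (iid) samples in [3,4].

Liitiäinen, Corona and Lendasse [10] treat independent, non-iid observations in a metric space by multiplying the differences to the first and second nearest neighbors. Their main theorem [10, Theorem 3] bounds the bias by a moment of the nearest neighbor distances, and a packing argument turns this bound into explicit rates. Product estimators of this kind are also studied in [6,7,11].

The proof in [10] first characterizes the optimal model in a separate theorem. Each output is then split into signal and residual, so that every product has nine terms. Seven of these are shown to have zero mean, with the help of sums over the possible values of the random neighbor indices.

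We replace these steps by one observation: *the estimator minus the empirical cost of an arbitrary model is affine in each output separately*. The resulting identity gives the optimal model and the bias at the same time. We know of no shorter proof, although the comparison is made with [10], as the full texts of [6,7,11] were not available to us.

The ingredients have precedents. Prescribing the diagonal of a quadratic form is a classical device for estimating heteroscedastic variances [13], and the exact expression for the bias is implicit in [10, Eq. (21)]. Counting long nearest neighbor distances by covering or packing goes back to [9,10]; a related bound for doubling spaces is given in [8]. We do this counting by greedy coloring, a standard argument applied to sphere-of-influence graphs in [12]. Our contribution is the shorter route, and no result of [10] is used in it.

The problem is stated in Sect. 2, and the geometric bound needed for the rates is proven in Sect. 3. The estimator is defined in Sect. 4 and the main theorem is proven in Sect. 5. In Sect. 6 the bias is computed exactly in a test problem.

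## 2 Residual Variance Estimation

Let $(\mathcal X,\rho)$ be a metric space of diameter at most 1 with its Borel $\sigma$-algebra. As is implicit in [10], $\rho$ is taken to be jointly measurable, which is automatic when $\mathcal X$ is separable.

The observations $(X_i,Y_i)_{i=1}^M$, $M\ge3$, are independent random elements of $\mathcal X\times\mathbb R$ with $E[Y_i^2]<\infty$. Their distributions may differ, so fixed designs are included. The densities and the bound on the outputs assumed in [10] are not needed for the bias.

### 2.1 Problem Statement

The cost of a model $g:\mathcal X\to\mathbb R$ and the residual variance are

$$L_M(g)=\frac1M\sum_{i=1}^M E[(Y_i-g(X_i))^2],\qquad V_M=\inf_g L_M(g), \tag{1}$$

where the infimum is over bounded measurable functions. The task is to estimate $V_M$.

As in [10], the observations share a Hölder continuous regression function $m$. That is, for some $C_m>0$ and $0<\gamma\le1$,

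$$E[Y_i\mid X_i]=m(X_i),\qquad |m(x)-m(x')|\le C_m\,\rho(x,x')^\gamma \tag{2}$$

for all $i$ and all $x,x'\in\mathcal X$. Since the diameter is finite, $m$ is bounded and hence admissible in (1).

## 3 Nearest Neighbors

Everything in this section is deterministic. The main theorem uses only the definitions in Sect. 3.1.

### 3.1 Basic Definition

For each $i$, order the indices $j\ne i$ by increasing $\rho(X_i,X_j)$, with the smaller index first in case of a tie. For $1\le k<M$, let $N[i,k]$ be the $k$-th index in this order, and set

$$d_{i,k}=\rho(X_i,X_{N[i,k]}),\qquad \delta_{M,k,\alpha}=\frac1M\sum_{i=1}^M d_{i,k}^{\alpha}. \tag{3}$$

The indices $i$, $N[i,1]$ and $N[i,2]$ are distinct even if some inputs coincide.

### 3.2 Moment Bound Under a Packing Condition

An $\epsilon$-packing is a set whose points are at mutual distances greater than $\epsilon$. The dimensionality assumption of [10] is that, for some $C_n,n>0$,

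$$\text{every }\epsilon\text{-packing in }\mathcal X\text{ has at most }C_n\epsilon^{-n}\text{ points}\qquad(0<\epsilon<1). \tag{4}$$

Call a family of points *$t$-separated* if the mutual distances are at least $t$. Letting $\epsilon\uparrow t$ in (4) shows that such a family has at most $C_nt^{-n}$ members when $0<t\le1$.

**Lemma 1** *Let $t>0$ and let $z_1,\dots,z_s$ be points of a metric space, each having fewer than $k$ predecessors at distance less than $t$. Then at least $s/k$ of them form a $t$-separated family.*

*Proof* Place the points in order into $k$ boxes, each time choosing a box that contains no point at distance less than $t$. This is possible because fewer than $k$ boxes are excluded. Take the fullest box. □

For $0<a\le1$ and $p>0$, define

$$\Phi_p(a)=\int_0^1\min(1,a/u)^p\,du=
\begin{cases}\dfrac{a^p-pa}{1-p},&p\ne1,\\[2mm] a\,(1+\log(1/a)),&p=1.\end{cases} \tag{5}$$

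For $\alpha\le n$, the next result is exactly [10, Theorem 2].

**Theorem 1** *Assume (4). If $\alpha>0$ and $M\ge kC_n$, then*

$$\delta_{M,k,\alpha}\le\Phi_{\alpha/n}(kC_n/M). \tag{6}$$

*Proof* Relabel the points so that $d_{1,k}\ge\dots\ge d_{M,k}$, and suppose that $t=d_{j,k}>0$. Each of $X_1,\dots,X_j$ has fewer than $k$ other sample points at distance less than $t$, so Lemma 1 gives $j/k\le C_nt^{-n}$. Hence, for every $j$,

$$d_{j,k}^{\alpha}\le\min(1,kC_n/j)^{\alpha/n}.$$

With $a=kC_n/M$ and $p=\alpha/n$, the right side is the value at $u=j/M$ of the nonincreasing integrand in (5). Its average over $j$ is therefore at most the integral. □

## 4 Nonparametric Residual Variance Estimation

The inputs determine the quadratic form

$$Q(y)=\frac1M\sum_{i=1}^M(y_i-y_{N[i,1]})(y_i-y_{N[i,2]}),\qquad y\in\mathbb R^M. \tag{7}$$

Write $\mathbf Y=(Y_1,\dots,Y_M)$ and $\mathbf m=(m(X_1),\dots,m(X_M))$. The estimator of [10] is $\hat V_M=Q(\mathbf Y)$, and $Q(\mathbf m)$ is its value on noiseless data.

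The only square in the $i$-th product of (7) is $y_i^2$. Thus every square has coefficient $1/M$, just as in the cost (1). The following three-point version of [10, Example 1] shows why this matters.

*Example 1* Take the inputs $0,\frac12,1$. Let $Y_1=Y_3=0$, and let $Y_2$ have mean 0 and variance 1, so that $V_3=1/3$. In the form $\frac1{2M}\sum_i(y_i-y_{N[i,1]})^2$, the coefficient of $y_2^2$ is $1/2$, so the corresponding estimator has mean $1/2$. In contrast, $\hat V_3=Y_2^2/3$ has the correct mean.

## 5 Properties of the Estimator

We now prove the main theorem. Inequality (9) is the assertion of [10, Theorem 3].

**Theorem 2** *Under assumption (2),*

$$E[\hat V_M]-V_M=E[Q(\mathbf m)], \tag{8}$$

*and consequently*

$$|E[\hat V_M]-V_M|\le C_m^2\,E[\delta_{M,2,2\gamma}]. \tag{9}$$

*Proof* For a bounded measurable $g$, consider

$$F(y)=Q(y)-\frac1M\sum_{i=1}^M(y_i-g(X_i))^2,$$

a polynomial of degree at most two whose coefficients are bounded functions of the inputs. The squares cancel, so for each $j$ we have $F(\mathbf Y)=A+BY_j$, where $A$ and $B$ depend only on $X_j$ and the other observations. By independence we may integrate over $(X_j,Y_j)$ first, and then (2) allows us to replace $Y_j$ by $m(X_j)$. Doing this for $j=1,\dots,M$ in turn gives $E[F(\mathbf Y)]=E[F(\mathbf m)]$, that is,

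$$E[\hat V_M]-L_M(g)=E[Q(\mathbf m)]-\frac1M\sum_{i=1}^M E[(m(X_i)-g(X_i))^2]. \tag{10}$$

Take the supremum over $g$. On the right it is attained at $g=m$, which gives (8). By (2), each factor in the $i$-th product of $Q(\mathbf m)$ is at most $C_md_{i,2}^{\gamma}$ in absolute value, which gives (9). □

The rates follow at once. Inequalities (12) and (13) below are those of [10, Corollary 1], with the same constants.

**Corollary 1** *Assume (2), (4) and $M\ge2C_n$. Then*

$$|E[\hat V_M]-V_M|\le C_m^2\,\Phi_{2\gamma/n}(2C_n/M). \tag{11}$$

*In particular, if $\gamma=1$ and $n\le2$,*

$$|E[\hat V_M]-V_M|\le\frac{2C_nC_m^2}{M}\left(1+\log\frac{M}{2C_n}\right), \tag{12}$$

*and if $\gamma=1$ and $n>2$,*

$$|E[\hat V_M]-V_M|\le\frac{nC_m^2}{n-2}\left(\frac{2C_n}{M}\right)^{2/n}-\frac{4C_nC_m^2}{(n-2)M}. \tag{13}$$

*Proof* Insert (6), with $k=2$ and $\alpha=2\gamma$, into (9) and use (5). For (12), note that $\Phi_p\le\Phi_1$ when $p\ge1$, since $\min(1,a/u)\le1$. □

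This completes the analysis of the bias. For completeness, we also prove the variance bound sketched for the Euclidean distance in [10, Theorem 4]. The strategy here is that of [10], but the geometric fact quoted there, a form of Stone's cone lemma [15], is obtained from Lemma 1.

We use the Efron–Stein inequality in the following form [2, Theorem 3.1]. If $S$ is a square integrable function of $M$ independent observations, and $S_l$ is a square integrable function of all but the $l$-th, then

$$\operatorname{Var}[S]\le\sum_{l=1}^M E[(S-S_l)^2]. \tag{14}$$

**Theorem 3** *Let $\mathcal X\subset\mathbb R^D$ with $\rho$ given by a norm. Assume that $|Y_i|\le c$ for all $i$ and that the inputs are almost surely distinct, as they are when they have Lebesgue densities. Then*

$$M\operatorname{Var}[\hat V_M]\le16c^4(1+4\cdot3^D)^2. \tag{15}$$

*Proof* Each product in $\hat V_M$ is at most $4c^2$ in absolute value, which settles $M=3$. Let $M\ge4$, fix $l$ and translate $X_l$ to the origin. List the inputs that have $X_l$ as first or second nearest neighbor as $x_1,\dots,x_s$, in order of nondecreasing norm, and put $u_i=x_i/\|x_i\|$. If $j<i$ and $\|u_i-u_j\|<1$, then

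$$\|x_i-x_j\|\le(\|x_i\|-\|x_j\|)+\|x_j\|\,\|u_i-u_j\|<\|x_i\|.$$

Thus $x_j$ is strictly closer to $x_i$ than $X_l$ is, and for a given $i$ this can hold for at most one $j$. By Lemma 1, at least $s/2$ of the $u_i$ form a 1-separated family. The open balls of radius $1/2$ around them are disjoint and lie in the ball of radius $3/2$ around the origin. Comparing volumes gives $s\le2\cdot3^D$.

Let $S=M\hat V_M$, and let $S_l$ be the same sum of products computed without observation $l$. Deleting this observation removes one product and changes at most $s$ others. Hence $|S-S_l|\le4c^2(1+2s)$, and (14) gives (15). □

## 6 An Exactly Solvable Test Problem

Identity (8) lets us test the accuracy of Corollary 1 by direct computation. Fix $n>0$ and $0<\gamma\le1$. On $\mathcal X=\{1,2,\dots\}$, define

$$w_i=\lceil i/3\rceil^{-1/n},\qquad \rho(i,j)=\max(w_i,w_j)\quad(i\ne j).$$

This is an ultrametric of diameter 1. An $\epsilon$-packing contains at most one point with $w_i\le\epsilon$, and fewer than $3\epsilon^{-n}$ points satisfy $w_i>\epsilon$. So (4) holds with $C_n=4$.

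Put $m(i)=w_i^\gamma$ if $i$ is divisible by 3, and $m(i)=0$ otherwise. For $i\ne j$ we have $|m(i)-m(j)|\le\max(m(i),m(j))\le\rho(i,j)^\gamma$, so we may take $C_m=1$.

Let $M$ be divisible by 3, let $X_i=i$, and take independent bounded outputs with means $m(i)$. By the tie rule, the first two neighbors of a point in the triple $\{3j-2,3j-1,3j\}$ are the other two points of that triple. The product in $Q(\mathbf m)$ at $3j$ equals $j^{-2\gamma/n}$, and the other two products vanish. Therefore

$$E[\hat V_M]-V_M=\frac1M\sum_{j=1}^{M/3}j^{-2\gamma/n}. \tag{16}$$

This is of order $M^{-2\gamma/n}$ for $n>2\gamma$, of order $M^{-1}\log M$ for $n=2\gamma$, and of order $M^{-1}$ for $n<2\gamma$. In each case it matches the order of (11). In particular, the logarithm at $n=2\gamma$ cannot be removed under (2) and (4) alone.

## 7 Conclusion

The bias theorem of [10] follows from the fact that the estimator and the empirical cost contain the same squares. This fact does not depend on the geometry: identity (8) holds for any measurable rule that uses only the inputs to assign two distinct other indices to each $i$. The geometry is needed to bound the noiseless term and the variance, and one coloring lemma serves for both.

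The test problem shows that the bias rates are optimal for this estimator under the stated assumptions. The faster rates conjectured in [10] concern more regular problems and are not addressed here. By (8), that question involves only the noiseless quantity $E[Q(\mathbf m)]$.

## References

1. Aronow PM, Lopatto P (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170
2. Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press, Oxford
3. Devroye L, Györfi L, Lugosi G, Walk H (2018) A nearest neighbor estimate of the residual variance. Electron J Stat 12(1):1752–1778
4. Devroye L, Schäfer D, Györfi L, Walk H (2003) The estimation problem of minimum mean squared error. Stat Decis 21(1):15–28
5. Dobriban E, Mukherjee R, Robins JM, Wang Z (2026) Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783
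6. Evans D, Jones AJ (2008) Non-parametric estimation of residual moments and covariance. Proc R Soc A 464:2831–2846
7. Ferrario PG, Walk H (2012) Nonparametric partitioning estimation of residual and local variance based on first and second nearest neighbours. J Nonparametr Stat 24(4):1019–1039
8. Gottlieb L-A, Kontorovich A (2020) Non-uniform packings. arXiv:2008.01581
9. Kulkarni SR, Posner SE (1995) Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Trans Inf Theory 41(4):1028–1039
10. Liitiäinen E, Corona F, Lendasse A (2008) On nonparametric residual variance estimation. Neural Process Lett 28(3):155–167
11. Liitiäinen E, Corona F, Lendasse A (2010) Residual variance estimation using a nearest neighbor statistic. J Multivariate Anal 101(4):811–823
12. Naszódi M, Pach J, Swanepoel K (2016) Sphere-of-influence graphs in normed spaces. arXiv:1605.01872
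13. Rao CR (1970) Estimation of heteroscedastic variances in linear models. J Am Stat Assoc 65:161–172
14. Rice J (1984) Bandwidth choice for nonparametric regression. Ann Stat 12(4):1215–1230
15. Stone CJ (1977) Consistent nonparametric regression. Ann Stat 5(4):595–620
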